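# On Thompson Sampling and the Product Dimension of a Reward Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret of Thompson Sampling on smooth reward functions has been bounded through the eluder dimension and the covering number. We show that these quantities cannot give the correct rate, and identify a property that they miss: products of smooth functions are smooth. Suppose the reward lies in a linear space whose pairwise products span a space of dimension $D$. Then Thompson Sampling, with half of its draws taken from an earlier posterior, has Bayesian regret $O(\sqrt{DT})$ for every prior and action set. Exact Thompson Sampling loses at most a further factor of order $\sqrt{\log T}$. The bound contains the optimal rates for both $K$-armed and linear bandits. It determines the optimal regret up to constants for polynomials on any compact set, for squared exponential and Matérn kernels, and, uniformly in $M\le\infty$, for functions with $M$ Lipschitz derivatives. For $M=\infty$ the rate is $\sqrt{T\log T/\log\log T}$, and exact Thompson Sampling attains it.

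## 1 Introduction

Thompson Sampling (TS) (Thompson, 1933) plays each action with the posterior probability that it is optimal. The rule is the same for every class of reward functions, so an analysis must find the feature of the class that governs its performance.

Grant and Leslie (2020) studied TS for functions on $[0,1]$ with $M$ Lipschitz derivatives. At scale $\epsilon$, both the eluder dimension and the log covering number of this class are $O(\epsilon^{-1/(M+1)})$. Their upper bound on regret pays for both quantities. Their lower bound, of order $T^{(M+2)/(2M+3)}$, is what one would obtain by paying for only one. In this paper we ask which property of smooth functions allows the complexity to be charged just once, and which other classes share it.

### 1.1 Bandit Problems

The same contrast appears in finite dimension. All functions on $d$ arms form a space of dimension $d$, with optimal regret $\sqrt{dT}$ over $T$ rounds. Linear functions on a $d$-dimensional ball also form a space of dimension $d$, but have optimal regret $d\sqrt T$.

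Multiplication separates the two examples. Pairwise products span $d$ dimensions in the first and about $d^2/2$ in the second. In both, the regret is the square root of $T$ times this number. We show that this is an upper bound for every linear space of reward functions.

### 1.2 Thompson Sampling

Our sharpest general result concerns TS with *stale draws*. For $j\ge0$, *epoch* $j$ consists of the rounds $2^j\le t<2^{j+1}$. Set $\tau_0=1$, and for $j\ge1$ draw $\tau_j$ independently and uniformly from epoch $j-1$.

In each round of epoch $j$, the algorithm TS($\rho$) samples a function from the current posterior with probability $1-\rho$. Otherwise it samples from the posterior that was current in round $\tau_j$. It then plays the maximiser of the sample. Thus TS(0) is exact TS. The algorithm needs no knowledge of the horizon or of any measure of complexity.

### 1.3 Model

The action set $\mathcal A\subset\mathbb R^k$ is compact, and $\mathcal F$ is a class of continuous functions $\mathcal A\to[0,C]$. The reward function $f_0$ is drawn from a prior on $\mathcal F$. Maximisers are chosen by a fixed measurable rule, and $a^*$ is the maximiser of $f_0$.

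Given $f_0$, the past and the action $a_t$, the reward $R_t$ has a known law depending only on $(f_0,a_t)$. Its mean is $f_0(a_t)$ and its variance is at most $\sigma^2$. This includes sub-exponential noise. We put $v=\sigma^2+C^2/4$. The Bayesian regret of TS($\rho$) is
$$BR_\rho(T)=\mathbb E\sum_{t=1}^T\big(f_0(a^*)-f_0(a_t)\big).$$
Frequentist regret is the same expectation with $f_0$ fixed. "Gaussian noise" means independent $N(0,\sigma^2)$ noise with $\sigma>0$.

### 1.4 Related Work

Bubeck and Liu (2013) proved that TS has Bayesian regret $O(\sqrt{KT})$ on $K$ arms. For linear bandits, Dong and Van Roy (2018) obtained $O(d\sqrt{T\log T})$, against a lower bound of order $d\sqrt T$ (Rusmevichientong and Tsitsiklis, 2010). Gouverneur et al. (2024) removed the logarithm for a two-step variant of TS under a smoothness assumption. Wang (2026) and Gopalan (2026) gave algorithms with regret $O(d\sqrt T)$ on arbitrary compact action sets. Between the two extremes, Hamidi and Bayati (2020) obtained $O(b\sqrt{KT}\log T)$ for $K$ separate groups of dimension $b$. For fixed action sets, all of these rates follow from our general bound.

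For Hölder classes, Liu et al. (2021) attained the optimal exponent, up to logarithms, with a confidence bound method. For kernel bandits, Ma and Scarlett (2026) give general lower bounds, following Scarlett et al. (2017) and Iwazaki (2026). They leave a gap of $\sqrt{\log T}$ for the squared exponential kernel and for Matérn kernels with $\nu\ge2$.

Our method builds on the information-theoretic analysis of Russo and Van Roy (2016), as extended to general potentials by Lattimore and Szepesvári (2019) and Zimmert and Lattimore (2019). Barriers were brought to linear bandits by Abernethy et al. (2008). Our potential is a matrix version of the John ellipsoid barrier of Lee and Sidford (2019). Song and Zhang (2026) develop a closely related matrix barrier for semidefinite programming. To our knowledge, the dimension of the space of products has not previously been used to bound regret.

### 1.5 Key Contributions and Structure

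Our main contribution is the $O(\sqrt{DT})$ bound of Section 2, which we apply there to polynomials and kernels. Section 3 determines the optimal regret for $M$ Lipschitz derivatives, with constants independent of $M$. It also shows that stale draws are unnecessary when $M=\infty$, and exhibits a class with the same eluder and covering estimates but polynomially larger regret. Section 4 concludes. Most proofs are in the Appendices.

## 2 General Bound on the Bayesian Regret

Let $V$ be a $d$-dimensional space of bounded measurable functions on $\mathcal A$ that contains the constants. Its *product dimension* is
$$D=\dim\operatorname{span}\{gh:g,h\in V\},$$
so that $d\le D\le d(d+1)/2$.

To treat nonparametric classes we allow approximation by $V$. Say that $V$ has *block size* $b$ if it is a direct sum of spaces of dimension at most $b$, each supported on its own piece of a measurable partition of $\mathcal A$. One may always take $b=d$.

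**Theorem 1.** *Suppose that every $f\in\mathcal F$ is within uniform distance $\kappa$ of a space $V$ with product dimension $D$ and block size $b$. For every prior, every $T\ge1$ and every $0<\rho\le1/2$,*
$$BR_\rho(T)\le21\sqrt{vDT\log(1/\rho)}+16\kappa\sqrt b\,T.$$
*Exact TS satisfies*
$$BR_0(T)\le21\sqrt{vDT\log(2T^2)}+16\kappa\sqrt b\,T+C.$$

The proof is in Appendix A. If $\phi$ is a basis of $V$, the posterior mean of $\phi(a^*)\phi(a^*)^\top$ is a martingale in a $D$-dimensional space of matrices. We construct a potential on this space that falls by at least order $r^2$ in a round with expected regret $r$, with no loss in the dimension. Stale draws prevent it from falling by more than $D\log(1/\rho)$ in an epoch.

Because the bound holds for every prior, it also has a frequentist consequence.

**Proposition 1.** *If $\mathcal F$ is totally bounded in the uniform norm and the noise is Gaussian, then the minimax frequentist regret is at most the supremum of $BR_{1/2}(T)$ over priors on $\mathcal F$.*

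On $K$ arms, $D\le K$. For affine rewards on any subset of $\mathbb R^k$, $D\le(k+1)(k+2)/2$. For trigonometric polynomials with a symmetric set $S\ni0$ of frequencies, $D\le|S+S|$, so the additive structure of the frequencies controls the bound. Polynomials give a family in which the bound is always sharp.

**Corollary 1.** *Let $V$ consist of the restrictions to any compact $\mathcal A\subset\mathbb R^k$ of the polynomials of degree at most $n$. Let $d=\dim V$ and $\mathcal F=\{f\in V:0\le f\le C\}$. Then*
$$BR_{1/2}(T)\le18\sqrt{2^kv\,dT}.$$
*If the noise is Gaussian and $8\le d\le T$, there is a prior under which every algorithm has Bayesian regret at least $\frac14\min(\sigma/8,C/3)\sqrt{dT}$.*

In a fixed number of variables, a polynomial bandit is therefore exactly as hard as a $d$-armed bandit, up to constants that depend on neither the degree nor the action set.

**Corollary 2.** *Let $\mathcal F$ be the unit ball of a reproducing kernel Hilbert space on a compact $\mathcal A\subset\mathbb R^k$, shifted by a constant to be nonnegative. Uniformly over priors,*
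$$BR_{1/2}(T)=\begin{cases}O\big(\sqrt{T(\log T/\log\log T)^k}\big)&\text{for the squared exponential kernel},\\ O\big(T^{(\nu+k)/(2\nu+k)}\big)&\text{for the Matérn kernel with any }\nu>0.\end{cases}$$

By Proposition 1, these also bound the minimax regret under Gaussian noise. On $[0,1]^k$ they match the lower bounds in Table 1 of Ma and Scarlett (2026), which closes the gaps for both kernels. Proposition 1 and the upper bounds of the corollaries are proved in Appendix C.

## 3 Bounds for Smoother-than-Lipschitz Function Classes

For $M\in\{0,1,\dots\}\cup\{\infty\}$, let $\mathcal F_{C,M,L}$ consist of the functions $f:[0,1]\to[0,C]$ for which $f^{(m)}$ is $L$-Lipschitz for every integer $0\le m\le M$. For $T\ge16$ define
$$\psi_M(T)=T^{(M+2)/(2M+3)}+\sqrt{\frac{T\log T}{\log\log T}},$$
where the first term is $\sqrt T$ if $M=\infty$.

### 3.1 Regret Upper Bound

**Theorem 2.** *There is $c=c(C,L,\sigma)$ such that, for every $M\le\infty$, every prior on $\mathcal F_{C,M,L}$ and every $T\ge16$,*
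$$BR_{1/2}(T)\le c\,\psi_M(T),\qquad BR_0(T)\le c\,\psi_M(T)\sqrt{\log T}.$$

*Proof.* Let $n$ be the least positive integer with
$$n^{2\min(n,M+1)+1}\ge T.\tag{1}$$
This requires both $n^{2M+3}\ge T$ and $n^{2n+1}\ge T$. Hence $\sqrt{nT}$ and $\psi_M(T)$ agree up to absolute constants.

Put $b=\min(n,M+1)$ and divide $[0,1]$ into $K=\lceil2n/b\rceil$ equal intervals. Let $V$ consist of the functions that are polynomials of degree less than $b$ on each interval. It has block size $b$, and $D=K(2b-1)\le6n$.

Taylor expansion at the midpoints gives
$$\kappa\le\frac{L}{(2K)^b\,b!}\le L\Big(\frac e{4n}\Big)^b.$$
Since $\sqrt b(e/4)^b\le1$, we have $\kappa\sqrt b\le Ln^{-b}\le L\sqrt{n/T}$. Theorem 1 completes the proof. ∎

### 3.2 Exact Thompson Sampling

For polynomials in one variable we can dispense with stale draws at no cost in order.

**Theorem 3.** *There is an absolute constant $c$ with the following property. Suppose $\mathcal A=[0,1]$, $n\ge1$, and every $f\in\mathcal F$ is within $\sqrt{v/T}$ of a polynomial of degree at most $n$. Then $BR_0(T)\le c\sqrt{vnT}$ for every prior. In particular, uniformly over priors on $\mathcal F_{C,\infty,L}$,*
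$$BR_0(T)=O\big(\sqrt{T\log T/\log\log T}\big).$$

The proof, in Appendix B, divides $[0,1]$ at the start of each epoch into cells that behave like $O(n)$ arms. The cells depend on the data. They are chosen so that, within the cell containing $a^*$, differences in reward are already known to the required accuracy.

### 3.3 Regret Lower Bounds

**Theorem 4.** *Suppose the noise is Gaussian. There is $c'=c'(C,L,\sigma)>0$ such that, for every $M\le\infty$ and $T\ge16$, some prior on $\mathcal F_{C,M,L}$ forces every algorithm to have Bayesian regret at least $c'\psi_M(T)$.*

Our second lower bound concerns the two classical measures of complexity. Write $N(\epsilon,\mathcal F)$ for the covering number in the uniform norm. The eluder dimension $\dim_E(\mathcal F,\epsilon)$ (Russo and Van Roy, 2014) is the greatest length of a sequence $a_1,\dots,a_n$ with the following property, for some $\epsilon'\ge\epsilon$: for each $l$ there is $g\in\mathcal F-\mathcal F$ with $\sum_{i<l}g(a_i)^2\le\epsilon'^2$ and $g(a_l)>\epsilon'$.

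**Theorem 5.** *For each finite $M$ there is a class $\mathcal R_M$ of continuous $[0,1]$-valued functions on a compact subset of $[0,1]$ such that*
$$\dim_E(\mathcal R_M,\epsilon)=O(\epsilon^{-1/(M+1)}),\qquad\log N(\epsilon,\mathcal R_M)=O(\epsilon^{-1/(M+1)}).$$
*Under standard Gaussian noise, for each $T$ some prior on $\mathcal R_M$ forces every algorithm to have Bayesian regret $\Omega(T^{(M+3)/(2M+4)})$.*

All lower bounds are proved in Appendix D.

### 3.4 Comparing Upper and Lower Bounds

Theorems 2 and 4 identify $\psi_M(T)$ as the optimal worst-prior regret, even when $M$ grows with $T$. For fixed finite $M$ this is the order of the lower bound of Grant and Leslie (2020). They suspected that their technique could not reach it. Theorem 5 shows that no argument using only their two complexity estimates can do so. For $M=0$, such an argument cannot improve on $T^{3/4}$, whereas the true rate is $T^{2/3}$.

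For $M=\infty$, Grant and Leslie infer a rate of $\sqrt T$ from the limit of their exponents. This rate is unattainable, even for one fixed prior. Choose horizons $T_i$ with $\log T_i/\log\log T_i\ge8^i$, and mix the corresponding priors of Theorem 4 with weights $2^{-i}$. The regret at $T_i$, divided by $\sqrt{T_i}$, then diverges for every algorithm. Their conclusion that exact TS is order optimal for $M=\infty$ nevertheless holds, by Theorems 3 and 4, at the rate $\sqrt{T\log T/\log\log T}$.

## 4 Conclusion

The dimension of the space of products bounds the regret of every linear reward class with a fixed action set. For smooth functions it is comparable to the dimension needed for approximation, which explains why their complexity is charged only once.

The bound need not be tight for an individual space in which $D$ is much larger than $d$. We have also not shown that exact TS has regret $O(\sqrt{DT})$ in general. Theorem 3 establishes this for univariate polynomials, and the general case remains open.

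## References

Abernethy, J., Hazan, E., and Rakhlin, A. (2008). Competing in the dark: An efficient algorithm for bandit linear optimization. *COLT*.

Bubeck, S. and Liu, C.-Y. (2013). Prior-free and prior-dependent regret bounds for Thompson sampling. *NeurIPS*.

Dong, S. and Van Roy, B. (2018). An information-theoretic analysis for Thompson sampling with many actions. *NeurIPS*.

Edelman, A. and Kostlan, E. (1995). How many zeros of a random polynomial are real? *Bull. Amer. Math. Soc.*, 32:1–37.

Gopalan, A. (2026). Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.

Gouverneur, A., Rodríguez-Gálvez, B., Oechtering, T. J., and Skoglund, M. (2024). Chained information-theoretic bounds and tight regret rate for linear bandit problems. arXiv:2403.03361.

Grant, J. A. and Leslie, D. S. (2020). On Thompson sampling for smoother-than-Lipschitz bandits. *AISTATS*.

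Hamidi, N. and Bayati, M. (2020). A general theory of the stochastic linear bandit and its applications. arXiv:2002.05152.

Huang, K., Kakade, S. M., Lee, J. D., and Lei, Q. (2021). A short note on the relationship of information gain and eluder dimension. arXiv:2107.02377.

Iwazaki, S. (2026). Tighter regret lower bound for Gaussian process bandits with squared exponential kernel in hypersphere. *ICML*.

Lattimore, T. and Szepesvári, C. (2019). An information-theoretic approach to minimax regret in partial monitoring. *COLT*.

Lee, Y. T. and Sidford, A. (2019). Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033.

Liu, Y., Wang, Y., and Singh, A. (2021). Smooth bandit optimization: Generalization to Hölder space. *AISTATS*.

Ma, C. and Scarlett, J. (2026). A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.

Rusmevichientong, P. and Tsitsiklis, J. N. (2010). Linearly parameterized bandits. *Math. Oper. Res.*, 35:395–411.

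Russo, D. and Van Roy, B. (2014). Learning to optimize via posterior sampling. *Math. Oper. Res.*, 39:1221–1243.

Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *J. Mach. Learn. Res.*, 17(68):1–30.

Scarlett, J., Bogunovic, I., and Cevher, V. (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.

Song, Z. and Zhang, R. (2026). A matrix Lee-Sidford barrier and faster semidefinite programming. arXiv:2611.30757.

Thompson, W. R. (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 25:285–294.

Wang, K. (2026). Arm elimination is optimal for linear bandits. arXiv:2612.23457.

Zimmert, J. and Lattimore, T. (2019). Connections between mirror descent, Thompson sampling and the information ratio. *NeurIPS*.

## A Proof of Theorem 1: General Regret Bound

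Let $\mathcal H_t$ be generated by all the $\tau_j$ and the first $t$ actions and rewards. Write $\mathbb E_t$ for expectation given $\mathcal H_{t-1}$, and $\pi_t$ for the law of $a^*$ given $\mathcal H_{t-1}$. In epoch $j$, conditionally on $\mathcal H_{t-1}$, the action $a_t$ is independent of $f_0$ and has law
$$q_t=(1-\rho)\pi_t+\rho\pi_{\tau_j}.$$
Put $Y_t=R_t-C/2$, so that $\mathbb E_t[Y_t^2\mid f_0,a_t]\le v$. For matrices, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $\|A\|^2=\langle A,A\rangle$.

### A.1 The Potential

Let $\mathcal L$ be a $D$-dimensional space of real symmetric matrices. Fix a basis, and use coordinates in it to define the determinant of a $D$-tuple in $\mathcal L$. For $\Gamma\succ0$ set
$$\Phi(\Gamma)=\max\Big\{\log|\det(H_1,\dots,H_D)|:\ H_i\in\mathcal L,\ \sum_iH_i\Gamma^{-1}H_i\preceq\Gamma\Big\}.$$
The feasible set is a compact neighbourhood of zero, so the maximum is attained at a basis.

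If $\Gamma'\succeq\rho\Gamma$ and $(H_i)$ is feasible for $\Gamma$, then $(\rho H_i)$ is feasible for $\Gamma'$. Thus, for any $\rho>0$,
$$\Gamma'\succeq\rho\Gamma\quad\Longrightarrow\quad\Phi(\Gamma')\ge\Phi(\Gamma)+D\log\rho.\tag{2}$$
In particular, $\Phi$ is continuous. Applying the same invertible congruence to $\mathcal L$ and $\Gamma$ changes $\Phi$ only by an additive constant, so it suffices to study $\Phi$ relative to the identity.

**Lemma 1.** *There are a basis $H_1,\dots,H_D$ of $\mathcal L$ and a matrix $W\succeq0$ with the following properties. Write $U=W^{1/2}$, $\mathcal E(X)=\sum_iH_iXH_i$ and $\mathcal N(X)=I+\frac32X+\frac12\mathcal E(X)$. Then*
$$\operatorname{tr}(WH_iH_l)=\delta_{il},\qquad\mathcal E(I)\preceq I,\qquad\mathcal E(I)U=U,\qquad\operatorname{tr}W=D.\tag{3}$$
*For every $X\succ0$ and every real matrix $Q$ of the same size,*
$$2\Phi(X)-2\Phi(I)\le\langle W,X+\mathcal E(X)-2I\rangle-2\langle Q,(X-I)U\rangle+\langle Q,\mathcal N(X)Q\rangle.\tag{4}$$

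*Proof.* Let $(H_i)$ be optimal at $I$. Any other basis has the form $(\sum_lA_{il}H_l)_i$. With $G=A^\top A$, it is feasible exactly when $\sum_{i,l}G_{il}H_iH_l\preceq I$. Therefore $G=I$ maximises $\log\det G$ under this constraint.

This concave programme is strictly feasible, so it has a Lagrange multiplier $W\succeq0$. Stationarity gives $\operatorname{tr}(WH_iH_l)=\delta_{il}$. Complementary slackness gives $(I-\mathcal E(I))U=0$. Hence $\operatorname{tr}W=\operatorname{tr}(W\mathcal E(I))=D$, proving (3).

Let $(H_i')$ be optimal at $X$. Orthogonal recombinations of either tuple preserve optimality, (3) and the map $\mathcal E$. By the singular value decomposition, we may therefore assume that $H_i'=u_iH_i$ with $u_i>0$. Then $\Phi(X)-\Phi(I)=\sum_i\log u_i$. Put $S=\sum_iu_iH_i^2$, so that $\langle U,SU\rangle=\sum_iu_i$.

For $u>0$,
$$u-1-\log u\ge(\sqrt u-1)^2\ge\frac{(u-1)^2}{2(u+1)}.$$
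Since $\|H_iU\|=1$, completing the square gives
$$\frac{(u_i-1)^2}{u_i+1}\ge2(u_i-1)\langle H_iQ,H_iU\rangle-(u_i+1)\|H_iQ\|^2.$$
Summing these inequalities and using (3), we obtain
$$2\sum_i\log u_i\le2\langle U-Q,SU\rangle-2D+2\langle Q,U\rangle+\langle Q,(S+I)Q\rangle.\tag{5}$$

For any matrices $A$ and $B$, feasibility of $(H_i')$ gives
$$
\begin{aligned}
2\langle A,SB\rangle&=2\sum_i\langle X^{-1/2}H_i'A,\ X^{1/2}H_iB\rangle\\
&\le\langle A,XA\rangle+\langle B,\mathcal E(X)B\rangle.
\end{aligned}
$$
Apply this with $(A,B)=(U-Q,U)$ to the first term of (5), and with $A=B=Q$ to $\langle Q,SQ\rangle$. The result is (4). ∎

By (3), the first term on the right of (4) has mean zero whenever $X$ has mean $I$.

### A.2 One Epoch

Fix an epoch $j$, write $\tau=\tau_j$, and condition on $\mathcal H_{\tau-1}$. Restrict $V$ to the common zero set of those of its elements that vanish $\pi_\tau$-almost everywhere. This set almost surely contains $a^*$, so it carries $\pi_t$ for all $t\ge\tau$. Restriction increases neither $D$ nor $b$, and we keep the same notation.

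Let $\phi$ be a basis of the restricted space, and let $\mathcal L=\operatorname{span}\{\phi(a)\phi(a)^\top\}$. Equality of row and column rank shows that $\dim\mathcal L=D$. By construction, $\Gamma_\tau=\int\phi\phi^\top d\pi_\tau$ is positive definite. Define
$$\Psi=(1-\rho)\phi(a^*)\phi(a^*)^\top+\rho\Gamma_\tau,\qquad\Gamma_t=\mathbb E_t\Psi\quad(t\ge\tau).$$
This is a bounded martingale with $\Gamma_t\succeq\rho\Gamma_\tau$.

Applying (4) with $Q=0$, after a congruence, shows that $\Phi(\Gamma_t)$ is a supermartingale. By (2), its total expected decrease from round $\tau$ onwards is at most $D\log(1/\rho)$.

Let $r_t=\mathbb E_t[f_0(a^*)-\int f_0\,d\pi_t]$, the expected regret of a draw from the current posterior.

**Lemma 2.** *For $t$ in epoch $j$ and $\lambda>0$,*
$$(1-\rho)r_t\le\frac1\lambda\mathbb E_t\big[\Phi(\Gamma_t)-\Phi(\Gamma_{t+1})\big]+\frac32v\lambda+4\kappa\sqrt b.$$

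*Proof.* Condition on $\mathcal H_{t-1}$, and change basis so that $\Gamma_t=\int\phi\phi^\top dq_t=I$. Let $\xi$ satisfy $\xi^\top\phi\equiv1$. Then $|\xi|=1$. With the matrices of Lemma 1, define
$$H(a)=\sum_i\big(\phi(a)^\top H_i\xi\big)H_i.$$
By (3), for every $B\in\mathcal L$,
$$\operatorname{tr}(WH(a)B)=\phi(a)^\top B\xi,\qquad\int\|H(a)U\|^2dq_t(a)=\sum_i|H_i\xi|^2\le1.\tag{6}$$
We take expectations in (4) with $X=\Gamma_{t+1}$ and $Q=\lambda Y_tH(a_t)U$. The first term has mean zero.

*The quadratic term.* Since $a_t$ is independent of $f_0$,
$$\mathbb E_t[Y_t^2X\mid a_t]=\mathbb E_t[Y_t^2\Psi\mid a_t]\preceq v\,\mathbb E_t\Psi=vI.$$
The map $\mathcal E$ preserves order and $\mathcal E(I)\preceq I$. Hence $\mathbb E_t[Y_t^2\mathcal N(X)\mid a_t]\preceq3vI$, and (6) gives
$$\mathbb E_t\langle Q,\mathcal N(X)Q\rangle\le3v\lambda^2.$$

*The cross term.* Let $\Pi g(x)=\int\phi(x)^\top\phi(a)g(a)\,dq_t(a)$ be the projection onto $V$. We have $X-I\in\mathcal L$ and
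$$(\Psi-I)\xi=(1-\rho)\Big(\phi(a^*)-\int\phi\,d\pi_t\Big).$$
Therefore, by (6),
$$
\begin{aligned}
\mathbb E_t\langle Q,(X-I)U\rangle&=\lambda\,\mathbb E_t\big[Y_t\phi(a_t)^\top(\Psi-I)\xi\big]\\
&=\lambda(1-\rho)\,\mathbb E_t\Big[\Pi f_0(a^*)-\int\Pi f_0\,d\pi_t\Big].
\end{aligned}
$$

Since $\Pi$ fixes $V$, we have $|\Pi f_0-f_0|\le\kappa(1+\Lambda)$, where $\Lambda(x)=\int|\phi(x)^\top\phi(a)|\,dq_t(a)$. The kernel $\phi(x)^\top\phi(a)$ vanishes between different pieces of the partition. On each piece, its squared $L^2(q_t\otimes q_t)$ norm is the dimension of the block. Cauchy–Schwarz on each piece therefore gives $\int\Lambda\,dq_t\le\sqrt b$.

As $(1-\rho)\pi_t\le q_t$, it follows that
$$\mathbb E_t\langle Q,(X-I)U\rangle\ge\lambda\big((1-\rho)r_t-2\kappa(1+\sqrt b)\big).$$
Substituting both estimates in (4) proves the lemma. ∎

### A.3 Summing over Epochs

Let $G_j$ be the sum of $\mathbb Er_t$ over epoch $j$. Summing Lemma 2 and optimising $\lambda$ gives
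$$(1-\rho)G_j\le\beta_j:=\sqrt{6vD\,2^j\log(1/\rho)}+4\kappa\sqrt b\,2^j.$$

For $j\ge1$, the time $\tau_j$ is independent of $f_0$ and of all play before epoch $j$. The expected regret in that epoch is therefore
$$(1-\rho)G_j+2\rho G_{j-1}\le\beta_j+2\beta_{j-1}.$$
In epoch 0 it is $G_0\le2\beta_0$. Regret is nonnegative, so we may sum over complete epochs $j\le\log_2T$. This gives the first bound of Theorem 1, since $\sqrt6(2+\sqrt2)/(\sqrt2-1)<21$.

For the second bound, take $\rho=1/(2T^2)$. The posterior does not depend on how actions were randomised, so TS($\rho$) and TS(0) can be coupled until the first stale draw. Such a draw occurs by round $T$ with probability at most $1/(2T)$. The two regrets therefore differ by at most $C/2$. ∎

## B Proof of Theorem 3

Here $a_t$ has law $\pi_t$. Let $P$ be the best uniform approximation to $f_0$ of degree at most $n$, so that $|f_0-P|\le\kappa:=\sqrt{v/T}$. Put $\phi(a)=(1,a,\dots,a^n)^\top$ and $\Gamma_t=\int\phi\phi^\top d\pi_t$. We consider only epochs with $2^j\le T$.

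If $\Gamma_t$ is singular, then $\pi_t$ is supported on the zeros of a nonzero polynomial of degree at most $n$. It and all later posteriors of $a^*$ are then supported on at most $n$ points. Let $\Omega_j$ be the event that $\Gamma_t$ is invertible for all $t\le2^j$.

### B.1 Estimating the Derivative

This construction is needed only when $\Gamma_1$ is invertible. For invertible $\Gamma_t$ define
$$s_t(y)^2=\phi'(y)^\top\Gamma_t^{-1}\phi'(y),\qquad Z_t(y)=\phi'(y)^\top\Gamma_t^{-1}\phi(a_t)Y_t.$$
Otherwise put $s_t=\infty$.

The function $\phi'(y)^\top\Gamma_t^{-1}\phi(\cdot)$ has $L^2(\pi_t)$ norm $s_t(y)$. Its inner product with a polynomial of degree at most $n$ is the derivative of that polynomial at $y$. So, given $f_0$ and $\mathcal H_{t-1}$, the variable $Z_t(y)$ has mean within $\kappa s_t(y)$ of $P'(y)$, and variance at most $vs_t(y)^2$.

We define estimates $g_j(y)$ of $P'(y)$ and scales $w_j(y)>0$, both known at the start of epoch $j$. Begin with $g_0=0$ and $w_0=s_1$. Call a round $t$ of epoch $j$ *usable at $y$* if $s_t(y)\le w_j(y)$.

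- If at least half the rounds are usable at $y$, let $g_{j+1}(y)$ be the average of $Z_t(y)$ over them, and set $w_{j+1}(y)=w_j(y)/2$.
- Otherwise set $g_{j+1}(y)=g_j(y)$ and $w_{j+1}(y)=8w_j(y)$.

Put $\delta_j=g_j-P'$ and $I_j(r)=\{y\in[0,1]:|\int_{a^*}^yw_j|\le r\}$. Then $\int_{I_j(r)}w_j\le2r$.

**Lemma 3.** *For every $r>0$, we have $\mathbb E\int_{I_j(r)}\delta_j^2/w_j\le320\,vr\,2^{-j}$.*

*Proof.* For $j=0$, use $|P'|\le s_1\|P-C/2\|_{L^2(\pi_1)}\le2\sqrt v\,w_0$.

Assume the claim for $j$, and put $m=2^j$. Since $w_{j+1}\ge w_j/2$, we have $I_{j+1}(r)\subset I_j(2r)$. Points at which the estimate is kept therefore contribute at most $\frac18\cdot320v\cdot2r/m=80vr/m$.

At a point where it is replaced,
$$|\delta_{j+1}|\le\kappa w_j+\frac2m\Big|\sum_{t\text{ usable}}\big(Z_t-\mathbb E_t[Z_t\mid f_0]\big)\Big|.$$
Usability is determined before each round, so the sum is a martingale given $f_0$. Conditionally on $f_0$ and $\mathcal H_{m-1}$, the square of the right side has mean at most
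$$2\kappa^2w_j^2+8vw_j^2/m\le10vw_j^2/m.$$
The interval $I_j(2r)$ is fixed under this conditioning. Dividing by $w_j/2$ and integrating over it gives a further $80vr/m$. The total is $320vr\,2^{-(j+1)}$. ∎

### B.2 Constructing the Cells

The next lemma is a form of the Crofton argument relating the length of a curve to the zeros of a random polynomial (see Edelman and Kostlan, 1995).

**Lemma 4.** *A polynomial curve $\gamma$ of degree at most $n$, in any Euclidean space, satisfies $\int_{\{|\gamma|\le R\}}|\gamma'|\le4\pi nR$.*

*Proof.* Scale so that $R=1$. For a standard Gaussian vector $G$, put $h=G^\top\gamma$. Since $h$ has at most $n$ monotone pieces, the total variation of $\arctan h$ satisfies $\int|h'|/(1+h^2)\le\pi n$.

Where $|\gamma|\le1$, we have $\mathbb E(1+h^2)^2\le6$. Two applications of Cauchy–Schwarz then give
$$\mathbb E\frac{|h'|}{1+h^2}\ge\frac{(\mathbb E|h'|)^2}{\mathbb E[|h'|(1+h^2)]}\ge\frac{2|\gamma'|}{\pi\sqrt6}\ge\frac{|\gamma'|}4.$$
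Integrating completes the proof. ∎

In either case of the update rule,
$$w_{j+1}^2\le\tfrac14w_j^2+128\cdot2^{-j}\sum_{t\in\text{epoch }j}s_t^2.$$
As long as the inverses exist, define
$$A_0=\Gamma_1^{-1},\qquad A_{j+1}=\tfrac14A_j+128\cdot2^{-j}\sum_{t\in\text{epoch }j}\Gamma_t^{-1}.$$

Fix $j$, and on $\Omega_j$ put $\gamma=A_j^{1/2}\phi$. By induction, $w_j\le|\gamma'|$. Whenever $\Gamma_t$ is invertible, $\mathbb E_t[\phi(a^*)^\top\Gamma_t^{-1}\phi(a^*)]=n+1$. The recursion therefore gives
$$\mathbb E\big[|\gamma(a^*)|^2\,\mathbb 1_{\Omega_j}\big]\le171(n+1)\le342n.\tag{7}$$

For $i\ge0$, the set $S_i=\{y\in[0,1]:|\gamma(y)|\le2^i\sqrt n\}$ is a union of at most $n$ intervals. By Lemma 4, it can be cut into at most $4\pi n2^i+n\le14n2^i$ intervals, on each of which $\int|\gamma'|\le\sqrt n$. Remove $S_{i-1}$ from each of them, where $S_{-1}=\emptyset$.

The resulting sets, over all $i$, are our *cells*. Off $\Omega_j$, take the cells to be the atoms of $\pi_{2^j}$. In both cases they are known at the start of the epoch. By Cauchy–Schwarz, Markov's inequality and (7),
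$$\mathcal S:=\mathbb E\sum_{\text{cells }B}\sqrt{\pi_{2^j}(B)}\le\sqrt n+\sum_{i\ge0}\sqrt{14n2^i\cdot342\cdot4^{1-i}}=O(\sqrt n).\tag{8}$$

### B.3 Bounding the Regret

We split the regret into parts within and between cells, as in Dong and Van Roy (2018). For $t$ in epoch $j$, use fresh randomness to draw $a_t'$ from $\pi_t$ conditioned on the cell containing $a^*$.

*Within cells.* Off $\Omega_j$ we have $a_t'=a^*$. On $\Omega_j$, the interval between the two points lies in $I_j(\sqrt n)$. Both have conditional law $\pi_t$, so $\mathbb E_t\int_{a_t'}^{a^*}g_j=0$. By Cauchy–Schwarz and Lemma 3,
$$\mathbb E[f_0(a^*)-f_0(a_t')]\le2\kappa+\mathbb E\Big[\mathbb 1_{\Omega_j}\int_{I_j(\sqrt n)}|\delta_j|\Big]\le2\kappa+\sqrt{640vn\,2^{-j}}.\tag{9}$$

*Between cells.* Here we use the square-root potential of Lattimore and Szepesvári (2019). For each cell with $\pi_t(B)>0$, put $X_B=\pi_{t+1}(B)/\pi_t(B)$. By the tower property,
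$$\mathbb E_t[f_0(a_t')-f_0(a_t)]=\sum_B\mathbb E_t\big[(X_B-1)Y_t\mathbb 1\{a_t\in B\}\big].$$
Factorise $X_B-1=(\sqrt{X_B}-1)(\sqrt{X_B}+1)$. For $\lambda>0$, the expression in brackets is at most
$$\frac{\sqrt{\pi_t(B)}}{2\lambda}\big(\sqrt{X_B}-1\big)^2+\frac{\lambda}{\sqrt{\pi_t(B)}}(X_B+1)Y_t^2\,\mathbb 1\{a_t\in B\}.$$

We have $\mathbb E_tX_B=1$ and, as in Lemma 2, $\mathbb E_t[(X_B+1)Y_t^2\mid a_t]\le2v$. The conditional mean of the last display is thus at most
$$\frac1\lambda\mathbb E_t\Big[\sqrt{\pi_t(B)}-\sqrt{\pi_{t+1}(B)}\Big]+2\lambda v\sqrt{\pi_t(B)}.$$
Each $\sqrt{\pi_t(B)}$ is a supermartingale during the epoch. Summing over cells and rounds gives at most $\mathcal S/\lambda+2\lambda v2^j\mathcal S$, which equals $\mathcal S\sqrt{8v2^j}$ for the best $\lambda$.

By (8) and (9), the regret in epoch $j$ is $O(\sqrt{vn2^j})$. Summing over epochs proves the first claim.

Finally, every $f\in\mathcal F_{C,\infty,L}$ is within $L/(n+1)!$ of its Taylor polynomial of degree $n$. This is at most $\sqrt{v/T}$ for some $n=O(\log T/\log\log T)$. ∎

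## C Further Proofs for Section 2

*Proof of Proposition 1.* For a finite subclass, the vectors of frequentist regrets of randomised algorithms form a bounded convex set. By the minimax theorem, the minimax regret equals the supremum over priors of the optimal Bayesian regret.

If $\|f-f'\|_\infty\le\delta$, Pinsker's inequality shows that the regrets of any algorithm on $f$ and $f'$ differ by at most $2T\delta+CT^{3/2}\delta/(2\sigma)$. Apply the finite case to a $\delta$-net of $\mathcal F$, and let $\delta\to0$. ∎

*Proof of the upper bound in Corollary 1.* Fix a monomial order that refines total degree. Call a monomial *standard* if its restriction to $\mathcal A$ is not a linear combination of restrictions of smaller monomials. The standard monomials of degree at most $m$ form a basis of the restricted polynomials of degree at most $m$. Also, any divisor of a standard monomial is standard.

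The map $x^\alpha\mapsto x^{\lfloor\alpha/2\rfloor}$ therefore sends standard monomials of degree at most $2n$ to standard monomials of degree at most $n$. It is at most $2^k$-to-one, so $D\le2^kd$. Apply Theorem 1 with $\kappa=0$. ∎

*Proof of Corollary 2.* Each function in the unit ball extends to $\mathbb R^k$ with the same norm.

For the squared exponential kernel, Cauchy–Schwarz against the Gaussian spectral measure bounds every $n$th directional derivative by $c_1^n\sqrt{n!}$. The Taylor polynomial of degree $n-1$ has error at most $c_2^n/\sqrt{n!}$ on $\mathcal A$. This is at most $T^{-1/2}$ for some $n=O(\log T/\log\log T)$. Apply Theorem 1 with $b\le D=O(n^k)$.

For the Matérn kernel, the norm is equivalent to that of the Sobolev space $H^{\nu+k/2}(\mathbb R^k)$. Split $f$ at frequency $1/h$, where $h\le1$, and fix an integer $m>\nu$. By Cauchy–Schwarz, the high-frequency part is uniformly $O(h^\nu)$, and the $m$th derivatives of the low-frequency part are $O(h^{\nu-m})$.

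Piecewise polynomials of degree less than $m$ on cubes of side $h$ therefore give $\kappa=O(h^\nu)$, $b=O(1)$ and $D=O(h^{-k})$. Take $h=T^{-1/(2\nu+k)}$. ∎

## D Proofs of the Regret Lower Bounds

We use a standard change of measure, in essentially the form given by Ma and Scarlett (2026).

**Lemma 5.** *Let $K\ge8$. Let $g$ be a random continuous function with $|g|\le\sqrt2$, $\max g\ge1$, and $\mathbb Eg(a)^2\le2/K$ for every $a$. Suppose the noise is Gaussian and $f_0=C/2+\epsilon g$, where $0<\epsilon\le(\sigma/8)\sqrt{K/T}$. Then every algorithm has Bayesian regret at least $\epsilon T/4$.*

*Proof.* Let $\mathbb P$ be the joint law of $g$ and the history. Let $\mathbb P'$ be their law when rewards are instead generated from the constant $C/2$. Under $\mathbb P'$ the actions are independent of $g$, so
$$\mathrm{KL}(\mathbb P'\|\mathbb P)\le\frac{T\epsilon^2}{K\sigma^2}\le\frac1{64}.$$
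By Pinsker's inequality, the total variation distance is at most $1/(8\sqrt2)$.

The average $T^{-1}\sum_tg(a_t)$ lies in $[-\sqrt2,\sqrt2]$, and its mean under $\mathbb P'$ is at most $\sqrt{2/K}\le1/2$. Its mean under $\mathbb P$ is therefore at most $3/4$. ∎

### D.1 The Lower Bound in Corollary 1

The construction is that of Ma and Scarlett (2026). The Kiefer–Wolfowitz theorem provides a finitely supported probability measure $\mu$ and an $L^2(\mu)$-orthonormal basis $\phi$ of $V$ such that $|\phi|^2\le d$ on $\mathcal A$, with equality on the support of $\mu$.

Draw $Z\sim\mu$ and put $g=\phi(Z)^\top\phi/d$. Then $|g|\le1$, $g(Z)=1$ and $\mathbb Eg(a)^2\le1/d$. Apply Lemma 5 with $K=d$ and $\epsilon=\min(\sigma/8,C/3)\sqrt{d/T}$. ∎

### D.2 Proof of Theorem 4

Let $K\ge8$, $N=3K$ and $\theta_i=(2i-1)\pi/(2N)$ for $1\le i\le N$. Define the polynomials
$$\ell_i(x)=\frac1N\Big(1+2\sum_{l=1}^{N-1}\cos(l\theta_i)\cos(l\arccos x)\Big).$$
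Orthogonality of the discrete cosine transform gives $\ell_i(\cos\theta_i)=1$ and, on $[-1,1]$,
$$\sum_i\ell_i(x)^2=\frac1N\Big(1+2\sum_{l=1}^{N-1}\cos^2(l\arccos x)\Big)\le2.$$
For $K<i\le2K$ we have $|\cos\theta_i|<1/2$. With $i$ uniform on this range, $g(a)=\ell_i(a-1/2)$ satisfies the conditions of Lemma 5 on $[0,1]$.

We next bound its derivatives. Let $x\in[-1/2,1/2]$ and $1\le m<N$. The circle $|z-x|=m/(4N)$ lies in the disc $|z|\le3/4$, where $|\arccos'z|\le4/\sqrt7$. On that circle, $|\operatorname{Im}\arccos z|\le m/(N\sqrt7)$, and so $|\ell_i(z)|\le2e^{m/\sqrt7}$. Cauchy's estimate gives
$$|\ell_i^{(m)}(x)|\le2\,m!\,(4N/m)^me^{m/\sqrt7}\le2(18K)^m.$$
Derivatives of order at least $N$ vanish. Hence $C/2+\epsilon g\in\mathcal F_{C,M,L}$ provided that
$$\epsilon\le C/3,\qquad2\epsilon(18K)^{\min(3K,M+1)}\le L.\tag{10}$$

Let $n$ be as in (1), and put $c_0=\min(\sigma/8,C/3,L/2)$. If $n\ge145$, take $K=\lfloor(n-1)/18\rfloor$. Minimality of $n$ gives $K\le T$ and
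$$(18K)^{\min(3K,M+1)}\le(n-1)^{\min(n-1,M+1)}\le\sqrt{T/K}.$$
Thus $\epsilon=c_0\sqrt{K/T}$ satisfies (10). If $n\le144$, take $K=8$ and $\epsilon=c_0\,144^{-24}/\sqrt T$.

In both cases, Lemma 5 gives regret at least an absolute constant times $c_0\sqrt{nT}$. This has the order of $\psi_M(T)$. ∎

### D.3 Proof of Theorem 5

Identify the Cantor set with the sequences $a=(a^{(j)})\in\{-1,1\}^{\mathbb N}$. Put $s=M+1$ and
$$\mathcal R_M=\Big\{a\mapsto\tfrac12+\tfrac14\sum_{j\ge1}\theta_ja^{(j)}:\ |\theta_j|\le j^{-s-1}\Big\}.$$

*Covering number.* Discard the terms with $j>n$, and round the remaining $\theta_j$ towards zero to multiples of $n^{-s-1}$. The uniform error is at most $n^{-s}$. The number of resulting functions is at most
$$\prod_{j\le n}3(n/j)^{s+1}\le(3e^{s+1})^n.$$
Take $n=\lceil\epsilon^{-1/s}\rceil$.

*Eluder dimension.* We use the determinant argument of Russo and Van Roy (2014); see also Huang et al. (2021). Let $a_1,\dots,a_n$ be a sequence as in the definition, at scale $\epsilon'\ge\epsilon$. Define
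$$\omega_j=\frac{(n+j)^2}{n\,j^{2s+2}},\qquad x_i=\Big(\frac{\sqrt{\omega_j}\,a_i^{(j)}}{\epsilon'}\Big)_j\in\ell^2,\qquad B_l=I+\sum_{i<l}x_ix_i^\top.$$

The function witnessing step $l$ has the form $\sum_jc_ja^{(j)}$ with $|c_j|\le j^{-s-1}$. The vector $y=(c_j/\sqrt{\omega_j})_j$ satisfies $|y|^2\le\sum_jn/(n+j)^2\le1$. Hence $y^\top B_ly\le2$ and $y^\top x_l>1$, which imply $x_l^\top B_l^{-1}x_l>1/2$.

The rank-one determinant formula and Hadamard's inequality give
$$(3/2)^n\le\det B_{n+1}\le\prod_j(1+n\omega_j/\epsilon^2).$$
Put $\delta=n^{-s}/\epsilon$. Taking logarithms and comparing the sum with an integral,
$$\log(3/2)\le\int_0^\infty\log\big(1+\delta^2u^{-2s-2}(1+u)^2\big)\,du.$$
The right side tends to zero as $\delta\to0$, by dominated convergence. So $\delta$ is bounded below by a positive constant depending only on $s$, and $n=O(\epsilon^{-1/s})$.

*Regret.* We use Assouad's method. Let $n=\lceil T^{1/(2s+2)}\rceil$. Take $\theta_1,\dots,\theta_n$ independent and uniform on $\{\pm n^{-s-1}\}$, with all other coefficients zero.

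Flipping one sign changes each mean reward by at most $1/(2\sqrt T)$. By Pinsker's inequality, it changes the law of the history by at most $1/4$ in total variation. In every round, therefore, each of the first $n$ coordinates of the action disagrees with the sign of $\theta_j$ with probability at least $3/8$.

Each disagreement costs $n^{-s-1}/2$. The Bayesian regret is thus at least
$$\tfrac3{16}Tn^{-s}=\Omega\big(T^{(M+3)/(2M+4)}\big).\qquad∎$$
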